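# A Short Proof of the Hamming Distance Bounds for Bilinear Binary Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear hashing encodes a matrix-valued descriptor with two small random projections in place of one large projection. The main theorem of Kim and Choi states that the expected Hamming distance between such codes lies between two explicit functions of the Gaussian kernel. Their proof introduces a new kernel and repeats for it the analysis that Raginsky and Lazebnik gave for linear codes. We show that this is unnecessary. The bilinear hash of a matrix is the linear hash of a random vector, so the expected Hamming distance is the average of one concave function of one variable. The upper bound then follows from Jensen's inequality, and the lower bound from a scalar Gaussian integral. The proof is self-contained and retains all constants. It also shows that a bilinear bit collides at least as often as a linear one, and that the covariance of two bits sharing a projection is the variance of the same function.

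## 1. Introduction

Searching a large collection for the items closest to a query is much cheaper when the items are stored as binary codes whose Hamming distances reflect similarity. Locality-sensitive hashing (LSH) builds such codes at random, without training [2, 4]. The scheme of Raginsky and Lazebnik [7] does this for shift-invariant kernels, but its projection matrix is costly when both the descriptors and the codes are long.

Descriptors that come as matrices can instead be multiplied by a small random matrix on each side [5]. Kim and Choi [6] combined this idea with the scheme of [7]. Their main result [6, Theorem 2] bounds the expected Hamming distance from both sides in terms of the Gaussian kernel. The obstacle they face is that a bilinear projection is not Gaussian. They overcome it by computing the kernel that the projection induces, expanding the Hamming distance in the dilations of that kernel, and comparing the result with the Gaussian case. We know of no other proof.

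In this paper we consider two questions:

- Can the bounds be proved without analyzing a second kernel?
- Which assumptions on the data does each bound need?

For the first, we fix the left projection. The bilinear hash then *is* a linear Gaussian hash, and it only remains to take an average. For the second, we find that the upper bound needs no assumption, while a bound on one eigenvalue suffices for the lower bound.

## 2. Related Work

We recall the two hash functions and the origin of the ideas used below. Throughout, $w\sim\mathcal N(0,I_{d_w})$, $v\sim\mathcal N(0,I_{d_v})$, $b\sim\mathrm{Unif}[0,2\pi]$ and $t\sim\mathrm{Unif}[-1,1]$ are independent. We write $\mathcal I[\cdot]$ for the indicator of an event and $\kappa_g(x)=e^{-\|x\|^2/2}$ for the Gaussian kernel.

### 2.1. LSH: Shift-Invariant Kernels

Raginsky and Lazebnik [7] compare a random Fourier feature [8] with a random threshold. For the Gaussian kernel, the bit assigned to a vector $x$ is

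$$
h_0(x)\triangleq\mathcal I\big[\cos(v^\top x+b)+t\ge 0\big]. \tag{1}
$$

They evaluate the probability that two bits differ by means of the Fourier series of $|\sin|$. Lemma 1 below is the Gaussian case of their calculation, together with the remark that the answer is concave in the squared distance. We include its proof so that no hashing result is taken on trust. Fourier formulas for general periodic maps are developed in [1].

### 2.2. Hashing with Bilinear Projections

Following the bilinear sign codes of Gong et al. [5], Kim and Choi [6] assign to $X\in\mathbb R^{d_w\times d_v}$ the bit

$$
h(X)\triangleq\mathcal I\big[\cos(w^\top Xv+b)+t\ge 0\big]. \tag{2}
$$

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\Delta=(X-Y)(X-Y)^\top$. Their theorem is proved under the assumptions

$$
\|X\|_F,\ \|Y\|_F\le0.8,\qquad \lambda_1\le0.28\sum_{j\ge2}\lambda_j. \tag{3}
$$

These are listed in their Lemma 1 and inherited by the theorem through its proof. Section 4 shows that the theorem is false if they are simply omitted.

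The Gaussian integral and the scalar inequality in our lower bound also occur in [6]. Conditioning on one factor of a bilinear form is itself a standard device. It is used in [6] to compute the mean of a cosine, and Delogne and Jacques [3] express the kernel of bilinear sign features as an average of the linear angle formula. Here we apply it to the whole hash function (2).

## 3. Analysis of Bilinear Random Projections

The analysis rests on the identity

$$
h(X)=h_0(X^\top w), \tag{4}
$$

which is immediate from (1) and (2). We first describe the linear hash $h_0$. Averaging over $w$ then gives the expected Hamming distance, and taking the variance over $w$ gives the covariance.

### 3.1. Quantized Random Fourier Features

Define, for $\zeta\in[0,1]$, the two functions of [6]:

$$
g_1(\zeta)\triangleq\frac4{\pi^2}\big(1-\zeta^{0.79}\big),\qquad
g_2(\zeta)\triangleq\min\Big\{\frac12\sqrt{1-\zeta},\ \frac4{\pi^2}\Big(1-\frac23\zeta\Big)\Big\}.
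$$

**Lemma 1.** *There is a concave function $F$ on $[0,\infty)$, the same in every dimension, such that $\mathbb P[h_0(x)\ne h_0(y)]=F(\|x-y\|^2)$ and*

$$
\frac4{\pi^2}\big(1-e^{-q/2}\big)\le F(q)\le g_2\big(e^{-q/2}\big). \tag{5}
$$

*Proof.* Put $q=\|x-y\|^2$ and $z=v^\top(x-y)\sim\mathcal N(0,q)$. The bits differ when $-t$ falls between the two cosines. Given $v$ and $b$, this has probability

$$
\tfrac12\big|\cos(v^\top x+b)-\cos(v^\top y+b)\big|
=\big|\sin\tfrac z2\big|\,\big|\sin\big(\tfrac12v^\top(x+y)+b\big)\big|.
$$

The last factor has mean $2/\pi$ over $b$. Now use the classical, absolutely convergent series

$$
\big|\sin\tfrac z2\big|=\frac2\pi\Big(1-\sum_{m\ge1}a_m\cos mz\Big),\qquad a_m=\frac2{4m^2-1}.
$$

Since $\mathbb E\cos mz=e^{-m^2q/2}$, the bits differ with probability

$$
F(q)\triangleq\frac2\pi\,\mathbb E\big|\sin\tfrac z2\big|
=\frac4{\pi^2}\Big(1-\sum_{m\ge1}a_me^{-m^2q/2}\Big). \tag{6}
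$$

The $a_m$ are positive, so $F$ is concave. They sum to $1$ (take $z=0$ in the series) and $a_1=\frac23$, so the sum in (6) lies between $\frac23e^{-q/2}$ and $e^{-q/2}$. Finally, by Cauchy–Schwarz,

$$
F(q)^2\le\frac4{\pi^2}\,\mathbb E\sin^2\tfrac z2=\frac2{\pi^2}\big(1-e^{-q/2}\big)\le\frac14\big(1-e^{-q/2}\big).\qquad\square
$$

### 3.2. Bounds on Expected Hamming Distance

The next statement contains [6, Theorem 2].

**Theorem 1.** *Let $\zeta=\kappa_g(\mathrm{vec}(X-Y))$ and $P=\mathbb E\big[\mathcal I[h(X)\ne h(Y)]\big]$. Then*

$$
g_1(\zeta)\le P\le g_2(\zeta).
$$

*The upper bound holds for all $X,Y$. The lower bound holds whenever $\lambda_1\le0.56$, and in particular under (3).*

*Proof.* Let $Q=\|X^\top w-Y^\top w\|^2=w^\top\Delta w$. Its mean is $s=\|X-Y\|_F^2=\sum_j\lambda_j$, and $\zeta=e^{-s/2}$. By (4) and Lemma 1, applied with $w$ fixed,

$$
P=\mathbb E\,F(Q). \tag{7}
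$$

*Lower bound:* In an orthonormal eigenbasis of $\Delta$ we have $Q=\sum_j\lambda_j\xi_j^2$, with independent standard normal $\xi_j$. The inequality $\ln(1+\lambda)\ge0.79\lambda$ holds at $\lambda=0$ and at $\lambda=0.56$, where it reads $0.4446\ldots\ge0.4424$. By concavity it holds in between. Hence

$$
\mathbb E\,e^{-Q/2}=\prod_j\mathbb E\,e^{-\lambda_j\xi_j^2/2}=\prod_j(1+\lambda_j)^{-1/2}\le\zeta^{0.79},
$$

and averaging the left inequality of (5) gives $P\ge g_1(\zeta)$. Under (3) we have $1.28\lambda_1\le0.28s\le0.28\cdot1.6^2$, so indeed $\lambda_1\le0.56$.

*Upper bound:* By Jensen's inequality and (5),

$$
P=\mathbb E\,F(Q)\le F(s)\le g_2(\zeta).\qquad\square
$$

This completes the proof of the main theorem. Writing $\kappa_b$ for the bilinear kernel of [6], the following steps of the original argument are no longer needed:

- the expansion of $P$ in the dilated kernels $\kappa_b(mX-mY)$, which is their Lemma 2 and Appendix A;
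- the range of $\kappa_b$ and its monotonicity under dilation, which are their Properties 1 and 2;
- the comparison $\kappa_g\le\kappa_b$, and with it every use of determinants or eigenvalues in the upper bound;
- the repetition, for $\kappa_b$, of the proof of [7, Lemma 2.3].

The shorter argument also proves more. The middle term $F(s)$ is the exact expected Hamming distance of the linear scheme applied to $\mathrm{vec}(X)$ and $\mathrm{vec}(Y)$. Thus, for every pair of matrices, a bilinear bit collides at least as often as a linear one. This comparison uses nothing about the law of $w$ except $\mathbb E[ww^\top]=I$, so it remains valid when $w$ is a vector of independent random signs.

### 3.3. Bounds on Covariance

In a long bilinear code, some bits use the same projection vector. Theorem 1 does not depend on how these bits are correlated, but the same conditioning answers that question too. Let $h_1,h_2$ be two copies of (2) that share $w$ and are otherwise independent, and put $J_i=\mathcal I[h_i(X)\ne h_i(Y)]$.

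**Proposition 1.** *For all $X\neq Y$,*

$$
0\le\mathrm{cov}(J_1,J_2)=\mathrm{Var}\,F(Q)\le\frac4{\pi^3}\,\frac{\sum_j\lambda_j^2}{\sum_j\lambda_j}\le\frac{4\lambda_1}{\pi^3}.
$$

*Proof.* Given $w$, the variables $J_1,J_2$ are independent with common mean $F(Q)$. This proves the equality. Write $z=\sqrt q\,\xi$ in (6), with $\xi$ standard normal. Since $|\sin|$ is $1$-Lipschitz and $\mathbb E|\xi|=\sqrt{2/\pi}$,

$$
\big(F(q)-F(s)\big)^2\le\frac2{\pi^3}\big(\sqrt q-\sqrt s\big)^2\le\frac2{\pi^3}\,\frac{(q-s)^2}{s}.
$$

Now use $\mathrm{Var}\,F(Q)\le\mathbb E\big(F(Q)-F(s)\big)^2$ and $\mathbb E(Q-s)^2=2\sum_j\lambda_j^2$. $\square$

Bits that share $v$ are covered by transposing $X$ and $Y$. Proposition 1 is a different estimate from the covariance bound in [6, Theorem 3], which is expressed through $\zeta$ alone and which we neither use nor reprove. At a fixed distance, our bound tends to zero as the spectrum of $\Delta$ spreads out.

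## 4. Examples

Two extreme spectra show the limits of Theorem 1.

*Flat spectrum.* Let $X-Y=\sqrt{s/d}\,I_d$. As $d\to\infty$, the law of large numbers gives $Q\to s$ in probability. Since $F$ is bounded and continuous, (7) gives $P\to F(s)$. So $F(s)$ is the best upper bound that depends only on the distance.

*Rank one.* Let $X-Y$ have rank one, with $\lambda_1=3$. Then $\mathbb E\,e^{-Q/2}=\frac12$, whereas $\zeta^{0.79}=e^{-1.185}<\frac13$. By (5) and (7),

$$
P\le\frac4{\pi^2}\Big(1-\frac23\cdot\frac12\Big)<g_1(\zeta).
$$

The lower bound therefore requires some hypothesis, such as (3) or our weaker condition $\lambda_1\le0.56$. For arbitrary $X\ne Y$, the proof of Theorem 1 still applies with the exponent $0.79$ replaced by $\ln(1+\lambda_1)/\lambda_1$.

## 5. Conclusions

We have derived the Hamming distance bounds of Kim and Choi, with their original constants, from the fact that a bilinear hash is a linear hash of a random vector. Both questions about these codes reduce to the single random variable $F(Q)$: (1) its mean is the expected Hamming distance; (2) its variance is the covariance between the disagreement indicators of two bits that share a projection.
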